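# FITTING n ARBITRARY POINTS TAKES n + √(2n) + O(log² n) WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. (2017) showed that a ReLU network with $2n+d$ weights can fit any labeling of any $n$ points in $d$ dimensions. Later work obtained smaller networks for well-behaved data, but for arbitrary data it determined the optimal size only up to a constant factor.

We determine it up to an additive $O(\log^2 n)$. The smallest feedforward ReLU architecture that fits every sample has $n+d+\sqrt{2n}+O(\log^2 n)$ weights and biases. If the wiring may depend on the sample, the dimension drops out and the optimum is $n+\sqrt{2n}+O(\log^2 n)$ for every $d$. We give equally precise formulas for classification. For networks without skip connections we find the exact second-order term, which is larger by a factor of $\sqrt2$ and is attained at constant depth.

## 1 INTRODUCTION

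A neural network is commonly called overparameterized when it has enough weights to memorize its training set whatever the labels may be. Counting equations suggests that this happens at one weight per example. However, a network must also spend weights on recognizing an example and carrying its label to the output, and some changes to its weights have no effect on the function it computes. How many weights does memorization take once these costs are included?

The reference point is Theorem 1 of Zhang et al. (2017). It assumes only that the points are distinct, and it uses $2n+d$ weights when a vector shared by all hidden units is counted once. We keep this assumption and count every edge and bias separately.

### 1.1 OUR CONTRIBUTIONS

**The optimal size.** We prove that $n+d+\sqrt{2n}-O(1)$ weights are necessary and that $n+d+\sqrt{2n}+O(\log^2 n)$ are sufficient. The square-root term is the number of hidden units needed to support $n$ edges. In short:

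*Memorization costs one weight per label, one per input, one per hidden unit, and almost nothing else.*

For a fixed number of classes, the corresponding size is $n/2+d+\sqrt n$, with the same error terms.

**The role of the dimension.** Reading the input and storing the labels appear to be separate expenses. We show that the same weights can do both. When only nonzero weights are counted, the worst-case cost of real labels does not depend on $d$, up to our error term. The cost of classification rises from about $n/2$ to about $n$ as $d$ grows from $1$ to $n$.

**The role of skip connections.** In layered networks the term $\sqrt{2n}$ becomes $2\sqrt n$. We attain this at constant depth, with an error of $O(n^{1/3})$.

### 1.2 RELATED WORK

For arbitrary distinct points, Yun et al. (2019) construct a three-layer ReLU network with $O(\sqrt n)$ units and $4n+(2d+6)\sqrt n+1$ weights. Huang (2003) had obtained the same order of units for sigmoids. We share their idea of storing the data on the edges between few units. Yang & Yang (2026) show that the optimal width $W$ and depth $L$ for real labels satisfy $W^2L\asymp n$. These results do not identify the leading constant.

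Other results restrict the data. Points in general position can be fit with $O(\lceil n/d\rceil)$ units (Baum, 1988; Bubeck et al., 2020). Separated points with discrete labels need as few as $\tilde O(\sqrt n)$ weights in fixed dimension (Vardi et al., 2022, improving on Park et al., 2021). Such savings are impossible for arbitrary points. Sontag (1997) proved that about $n/2$ parameters are necessary even for two classes, and Siegel (2023) showed that exponentially small separation already forces $\Omega(n)$. Lee et al. (2026) compute the sparsest two-layer interpolant of a given sample by integer programming.

Our lower bounds combine Sontag's use of nearby points with opposite labels and the well-known loss of one degree of freedom per ReLU unit to rescaling (see Grigsby et al., 2022). The main work is in the upper bounds. They borrow the projection to a line from Zhang et al. (2017), bit extraction from Bartlett et al. (1998), the neighborliness of the moment curve (Gale, 1963), and standard search trees. The main new ingredient is a memory that can be read $O(\log n)$ times in succession while using almost every possible edge among its units.

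## 2 THE COST OF FINITE-SAMPLE EXPRESSIVITY

An *architecture* is a directed acyclic graph with $d$ inputs, hidden units with activation $\sigma(t)=\max\{t,0\}$, and one linear output. Each edge has a weight, and each non-input node may have a bias. The *size*, or number of weights, is the number of edges plus the number of biases. An architecture is *layered* if the inputs form the first layer and every edge joins consecutive layers.

A *sample* is a set $S\subseteq\mathbb R^d$ of $n$ points. Let $P(n,d)$ be the least size of a single architecture that can represent every function $f\colon S\to\mathbb R$ on every sample. Define $P_C(n,d)$ in the same way for functions into $\{0,\dots,C-1\}$. Throughout, $n\ge2$, $d\ge1$ and $C\ge2$. Implied constants are absolute unless stated otherwise.

**Theorem 1.** *We have*

$$-O(1)\;\le\; P(n,d)-\big(n+d+\sqrt{2n}\big)\;\le\; O(\log^2 n),$$

$$-O(1)\;\le\; P_C(n,d)-\big(n/2+d+\sqrt{n}\big)\;\le\; O(\log n\cdot\log (nC)).$$

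It is also common to count only the nonzero weights, as Vardi et al. (2022) do. Let $P^*(n,d)$ be the least $p$ such that every real-valued function on every sample is represented by some network of size at most $p$. Define $P_C^*(n,d)$ likewise.

**Theorem 2.** *With $m=\min\{d,n\}$, we have*

$$-O(1)\;\le\; P^*(n,d)-\big(n+\sqrt{2n}\big)\;\le\; O(\log^2 n),$$

$$-O(1)\;\le\; P^*_C(n,d)-\big((n+m)/2+\sqrt{n-m}\big)\;\le\; O(\log n\cdot\log (nC)).$$

*In the upper bounds, the wiring depends on the points but not on their labels.*

**Theorem 3.** *Fix $C$ and allow only layered architectures. Then Theorems 1 and 2 hold with each square-root term multiplied by $\sqrt2$ and with upper error $O(n^{1/3})$. The upper bounds are attained at constant depth. For classification, the depth and the implied constant may depend on $C$.*

Table 1 collects the formulas. The lower bounds are proved in Appendix A, and the upper bounds in Appendices B, C and D.

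Table 1: Optimal sizes for fixed $C$, with $m=\min\{d,n\}$.

| wiring | labels | feedforward, within $O(\log^2 n)$ | layered, within $O(n^{1/3})$ |
|---|---|---|---|
| fixed | real | $n+d+\sqrt{2n}$ | $n+d+2\sqrt n$ |
| fixed | classes | $n/2+d+\sqrt n$ | $n/2+d+\sqrt{2n}$ |
| sample-dependent | real | $n+\sqrt{2n}$ | $n+2\sqrt n$ |
| sample-dependent | classes | $(n+m)/2+\sqrt{n-m}$ | $(n+m)/2+\sqrt{2(n-m)}$ |

### 2.1 IMPLICATIONS

**Depth.** Our networks have more than two layers, and this is necessary. Alternating labels on $n$ collinear points force $n-2$ breakpoints. A two-layer network therefore needs $n-2$ hidden units, each with an incoming and an outgoing edge.

**Exact and approximate fitting.** Rounding labels in $[0,1]$ to accuracy $\varepsilon$ produces $O(1/\varepsilon)$ classes. By Theorem 1, any inverse-polynomial accuracy can be reached with $n/2+d+\sqrt n+O(\log^2n)$ weights. In fixed dimension, exact fitting costs asymptotically twice as much.

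## 3 MEMORIZATION AS SEARCH

After a projection, the sample becomes a list $t_1<\dots<t_n$ with labels $y_i$, which we may rescale to $[0,1]$. For a small $\varepsilon$, we store the $n$ *keys* $t_i-\varepsilon y_i$. On input $t_i$, the network finds the largest key not exceeding $t_i$ and subtracts it from $t_i$. What remains is $\varepsilon y_i$. Thus one real number both locates a point and supplies its label.

Binary search makes $O(\log n)$ reads, each depending on the previous one. A separate memory for each level of the search tree would lose a constant factor in the square-root term. The lower bound can be met only if nearly every pair of units is joined by an edge and nearly every edge stores a key. This includes edges that leave units already occupied with an earlier read.

We therefore design the search tree and the network together. Each unit is assigned as many tree nodes as it has incoming edges. We position these nodes so that the earlier reads on the way to them present the unit with linearly independent inputs. The inverse function theorem then lets us prescribe all stored values at once. The tree is irregular, so each value also carries the addresses of its children in its integer part. Decoding these addresses accounts for the $O(\log^2n)$ error.

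## 4 CONCLUSION

We determined the number of weights needed for finite-sample expressivity up to an additive $O(\log^2n)$, with no assumption on the sample. Whether the error can be made constant remains open. Our results concern exact real arithmetic: the weights can be very large and sensitive to perturbation, and we have not optimized the constants in the error terms. We do not claim that gradient methods find these networks.

## A LOWER BOUNDS

Put $\gamma=2$ for general architectures and $\gamma=4$ for layered ones.

**Lemma 1.** *Let $D\ge1$. Suppose that networks with one input and size at most $p$ can fit either*

1. *every real labeling of some $D$ points, or*
2. *the labeling $0,1,0,1,\dots$ of every increasing sequence of $2D$ positive numbers.*

*Then $p\ge D+\sqrt{\gamma(D-1)}-2$.*

*Proof.* Repeatedly delete hidden units with no outgoing edge. Only finitely many architectures remain. We claim that one of them, with size $p'\le p$ and $U$ hidden units, satisfies $p'-U\ge D$. Suppose not.

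Designate one outgoing edge of each hidden unit. Multiplying a unit's incoming weights and bias by $\lambda>0$ and dividing its outgoing weights by $\lambda$ preserves the function. Doing this in reverse topological order puts every designated weight in $\{-1,0,1\}$. All our functions therefore belong to finitely many families, each with a parameter $\theta$ of dimension less than $D$. For a fixed activation pattern, the output is $A(\theta)t+B(\theta)$, where $A$ and $B$ are polynomials.

In case 1, the attainable label vectors lie in finitely many polynomial images of spaces of dimension less than $D$. These have measure zero in $\mathbb R^D$, a contradiction.

In case 2, take $0<t_1<\dots<t_D$ and a small $\eta>0$. Fit label $0$ at each $t_i$ and label $1$ at each $t_i+\eta$. Let $\tau_i$ be the first point after $t_i$ at which the output is $1/2$. Just to the left of $\tau_i$, the activation pattern is constant and the slope is nonzero. Hence $\tau_i=(1/2-B_i(\theta))/A_i(\theta)$ for the polynomials of that pattern.

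Any $D$ rational functions of fewer than $D$ variables are algebraically dependent. There are finitely many families and patterns, so $(\tau_1,\dots,\tau_D)$ is a zero of one fixed nonzero polynomial. Letting $\eta\to0$ shows that this polynomial vanishes at every increasing positive tuple, a contradiction. This proves the claim.

The architecture has $U+2$ nodes and at most $U+1$ biases. It has at most $(U+2)^2/\gamma$ edges, since a layered graph is bipartite. Thus $D\le p'-U\le 1+(U+2)^2/\gamma$. Combining this with $p\ge D+U$ proves the lemma. □

*Proof of the lower bounds in Theorems 1–3.* A fixed architecture needs an edge from every input, because two differently labeled points may differ in that coordinate alone. Restricting to the first axis therefore removes at least $d-1$ edges. Apply Lemma 1 with $D=n$ for real labels and $D=\lfloor n/2\rfloor$ for classes.

For $P^*$, apply case 1 to $n$ points on the first axis. For $P_C^*$, give label $0$ to the origin and label $1$ to the basis vectors $e_2,\dots,e_m$. Place the other $n-m$ points anywhere on the positive first axis. Any network fitting this sample has edges from inputs $2,\dots,m$, and restriction to the first axis removes them. Apply case 2 with $D=\lfloor(n-m)/2\rfloor$. If $D=0$, these $m-1$ edges already give the bound. □

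## B PROOF OF THEOREM 1

### B.1 COMPUTING ON A FINITE SET

On a finite set of inputs, every node takes finitely many values. The following operations can therefore be performed exactly, using a sufficiently large constant $M$ for each.

- **Affine combination.** A combination $a$ of $q$ earlier values is held by the unit $\sigma(a+M)$, at a cost of $q+1$ weights. The units that read it remove the shift through their biases. If $a\ge0$, no shift is needed.
- **Comparison.** $\mathbf 1[a\ge0]=\sigma(1+Ma)-\sigma(Ma)$.
- **Gating.** For a bit $\beta$, we have $\beta a=\sigma(a+M(2\beta-1))-M\beta$.

We choose the constants in topological order, and they do not affect the wiring. A conditional assignment thus costs $O(1)$ weights. By successive comparisons and subtractions, $O(B)$ weights split a number in $[0,2^B)$ into its $B$ integer bits and its fractional part.

### B.2 A MEMORY FOR SUCCESSIVE READS

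A *binary forest* is an ordered list of rooted trees in which each node has an optional left child and an optional right child. The roots form level 1. From here on, "node" refers to the forest and "unit" to the network.

**Lemma 2.** *For every $N\ge2$ there are*

- *a binary forest with $N$ nodes, at most $110$ roots and $L=O(\log N)$ levels,*
- *an address $z_v\in\mathbb Z_{\ge0}^5$ for each node $v$, with entries $O(N^4)$, and*
- *an architecture of size at most $N+\sqrt{2N}+O(\log N)$ with $L$ groups of five inputs and $L$ outputs, in which no path leads from group $i$ to output $\ell<i$,*

*with the following property. For any real numbers $(w_v)$ there is a setting of the weights such that, for every path $v_1,\dots,v_\ell$ starting at a root, feeding $z_{v_1},\dots,z_{v_\ell}$ to the first $\ell$ groups makes output $\ell$ equal to $w_{v_\ell}$.*

*Proof.* We describe an infinite construction and then truncate it.

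**Step 1: The units.** Starting from $R_1=0$, define

$$s_\ell=4+\lfloor R_\ell/30\rfloor,\qquad u_\ell=3s_\ell-1,\qquad R_{\ell+1}=R_\ell+u_\ell-1 .$$

Level $\ell$ has ReLU units $1,\dots,u_\ell$, without biases. Unit $j$ receives edges from

- the five inputs of group $\ell$,
- all units of earlier levels, except the first unit of each level, and
- the units $c<j$ of its own level.

Its in-degree is $5+R_\ell+(j-1)$. It also has one edge to output $\ell$.

Identify an address $z=(z_0,\dots,z_4)$ with the polynomial $g(x)=\sum_q z_qx^q$. We define a reference setting $\theta^*$ of the units' incoming weights. Edges between units have weight zero, and the edge from $z_q$ to unit $j$ has weight $-(-j)^q$. At $\theta^*$, the pre-activation of unit $j$ is thus $-g(-j)$.

**Step 2: The nodes.** Unit $j$ of level $\ell$ *owns* the following nodes of level $\ell$.

- It owns $R_\ell+1$ *principal* nodes, all with address $g_j(x)=(x+j)^4+3(x+j)^2-2$.
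- It owns four *auxiliary* nodes, with addresses $g_j(x)+(x+j)^q$ for $q=1,\dots,4$.
- For each $c<j$, it owns one *pair* node $\{c,j\}$, with address $2(x+c)^2(x+j)^2-1$.

So each unit owns as many nodes as it has incoming edges. All coefficients are nonnegative integers of size $O(u_\ell^4)$.

At $\theta^*$, a principal or auxiliary address gives unit $j$ the pre-activation $2$. A pair address gives units $c$ and $j$ the pre-activation $1$. In each case, all other units of the level have pre-activation at most $-1$. The activation vector $\psi(v)$ of the level is therefore $2e_j$ or $e_c+e_j$. It lies in the hyperplane $H_\ell\subset\mathbb R^{u_\ell}$ of vectors with coordinate sum $2$.

Level $\ell$ has $N_\ell=u_\ell A_\ell$ nodes, where $A_\ell=R_\ell+5+(u_\ell-1)/2$. We need the inequalities

$$u_{\ell+1}\le 2(2s_\ell-1),\qquad N_{\ell+1}\le2N_\ell. \tag{1}$$

Since $u_\ell\ge11$, we have $u_{\ell+1}-u_\ell\le3\lceil(u_\ell-1)/30\rceil\le 3u_\ell/11$. Hence $u_{\ell+1}\le14u_\ell/11$, which is at most $4s_\ell-2$ because $s_\ell\ge4$.

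For the second inequality, the first three counts are $N_1=110$, $N_2=220$ and $N_3=330$. For $\ell\ge3$ we have $R_\ell\ge20$, so $u_\ell\le11+R_\ell/10\le2R_\ell/3$ and $A_\ell\ge2u_\ell$. It follows that

$$A_{\ell+1}\le A_\ell+\frac{u_\ell+u_{\ell+1}}2\le\frac{69}{44}A_\ell,\qquad \frac{N_{\ell+1}}{N_\ell}\le\frac{14}{11}\cdot\frac{69}{44}<2 .$$

**Step 3: The forest.** The *trace* of a node reached by the path $v_1,\dots,v_\ell$ is $(\psi(v_1),\dots,\psi(v_\ell))$. It lies in $H_1\times\dots\times H_\ell$, an affine space of dimension $R_{\ell+1}$. A *frame* is a set of $R_{\ell+1}+1$ nodes of level $\ell$ whose traces form an affine basis of this space. We attach the nodes level by level so that

(a) for $\ell\ge2$, the parents of each unit's principal nodes form a frame, and

(b) level $\ell$ contains $2s_\ell-1$ disjoint frames.

We use one elementary fact. If $k$ is odd, $i$ is fixed and $\beta_c+\beta_{c+i}=0$ for all $c\in\mathbb Z_k$, then $\beta=0$. Indeed, $\beta_c=(-1)^k\beta_{c+ki}=-\beta_c$.

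Level 1 has 11 units. Their principal and auxiliary nodes form five frames, each with traces $2e_1,\dots,2e_{11}$. By the fact above, the pair nodes $\{c,c+i\}$ with $c\in\mathbb Z_{11}$ form another frame for each $i=1,\dots,5$. This gives ten disjoint frames, and (b) requires seven.

Now let $\ell\ge2$. By (1) and (b), we can assign each unit of level $\ell$ a frame of level $\ell-1$, using no frame more than twice. Attach the unit's principal nodes to the members of its frame, one to each. This gives (a). By (1), enough child positions remain for all other nodes of level $\ell$, and we attach these arbitrarily.

To prove (b), write $s=s_\ell$. Split the units of the level into a set $K$ of size $2s-1$, identified with $\mathbb Z_{2s-1}$, and a set $J$ of size $s$. The following $2s-1$ sets of pair nodes are disjoint:

$$\big\{\{c,c+i\}:c\in K\big\}\quad(1\le i\le s-1),\qquad \big\{\{c,j\}:c\in K\big\}\quad(j\in J).$$

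For each $a\in K$, form a set $X_a$ from one of these sets, all principal nodes of $a$, and one principal node of each $j\in J$. Since $R_\ell\ge10$, we have $R_\ell+1\ge2s-1$, so the sets $X_a$ can be chosen disjoint.

Suppose that an affine function on $H_1\times\dots\times H_\ell$ vanishes on the traces of $X_a$. Write it as $\alpha(\varphi)+\langle\beta,\psi\rangle$, where $\varphi$ is the part from earlier levels and $\alpha$ is affine. Because $\psi$ has constant coordinate sum, we may assume $\beta_a=0$. The principal nodes of $a$ then give $\alpha=0$, by (a). The nodes taken from $J$ give $\beta_j=0$ for $j\in J$. The pair nodes give $\beta_c=0$ for $c\in K$, either directly or by the elementary fact. Hence the traces of $X_a$ affinely span the whole space, and $X_a$ contains a frame. This proves (b).

**Step 4: Independence.** Fix a unit $j$ of level $\ell$. For each node it owns, feed in the addresses on the path to that node and record the values on the incoming edges of $j$ at $\theta^*$. These rows form a square matrix $T_j$. We claim that it is invertible.

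Let $(\omega,W,W')$ be in its kernel, split according to the three kinds of incoming edges. At principal and auxiliary nodes, no unit $c<j$ of level $\ell$ is active. The principal nodes therefore give $\langle\omega,g_j\rangle+\langle W,\bar\varphi\rangle=0$, where $\bar\varphi$ is the parent's trace with the first coordinate of each level omitted. The remaining coordinates are an affine coordinate system on $H_1\times\dots\times H_{\ell-1}$. By (a), we get $W=0$ and $\langle\omega,g_j\rangle=0$. For $\ell=1$ this is immediate, as $W$ is empty.

The auxiliary nodes now show that $\omega$ annihilates $(x+j)^q$ for $q=1,\dots,4$. These four polynomials and $g_j$ form a basis, since $g_j(-j)\ne0$. So $\omega=0$. Finally, the pair node $\{c,j\}$ gives $W'_c=0$. This proves the claim.

**Step 5: Truncation.** Order the units by level and then by index, and order the nodes by owner. Keep the first $N$ nodes and the $U$ units that own them. Only the last level $L$ can be incomplete, so the kept nodes form a forest.

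The last unit may keep only some rows of its matrix. Choose equally many columns that form an invertible submatrix with these rows. Delete its other incoming edges, except the five from the inputs. The deleted edges have weight zero at $\theta^*$, so the activations at $\theta^*$ are unchanged. Every $T_j$ now has full row rank, and the units have at most $N+5$ incoming edges in total.

Since $R_{\ell+1}\ge1.1R_\ell+7$ and $R_L\le U\le N$, we have $L=O(\log N)$ and $u_L=O(N)$. For $i<U$, the $i$-th unit in the overall order owns at least $i-L$ nodes. Summing over $i$ gives

$$U\le\sqrt{2N}+L+1.$$

With the $U$ output edges and $L$ output biases, the size is at most $N+\sqrt{2N}+O(\log N)$.

**Step 6: Storing the values.** For a node $v$, feed in the addresses on its path. Let $F_v(\theta)$ be the sum of the activations in its level, minus $2$. Then $F(\theta^*)=0$. None of the relevant pre-activations vanishes at $\theta^*$, so $F$ is smooth nearby.

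At $\theta^*$ the edges between units have weight zero. To first order, the incoming weights of a unit therefore affect no other unit. So the derivative of $F_v$ with respect to the incoming weights of unit $j$ is the input vector of $j$ if $j$ is an active unit in the level of $v$, and is zero otherwise. The active units in that level are the owner of $v$ and at most one earlier unit.

The Jacobian is thus block triangular with diagonal blocks $T_j$, and it has rank $N$. By the inverse function theorem, the image of $F$ contains a neighborhood of $0$. Choose $\delta>0$ and $\theta$ with $F_v(\theta)=\delta w_v$ for all $v$. Give every output edge the weight $1/\delta$ and every output the bias $-2/\delta$. □

### B.3 PREDECESSOR SEARCH

An *$(N,b)$-dictionary* is an architecture with one input and two outputs that has the following property. Given keys $0<\kappa_1<\dots<\kappa_N<1$, tags $\pi_i\in\{0,\dots,2^b-1\}$ and a finite set $X\subset[\kappa_1,1)$, some setting of the weights maps each $t\in X$ to $(\kappa_i,\pi_i)$, where $\kappa_i$ is the largest key not exceeding $t$. For $N=1$, constant size suffices.

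**Lemma 3.** *For $N\ge2$ and $b\ge0$, there is an $(N,b)$-dictionary of size at most $N+\sqrt{2N}+O(\log N\,(\log N+b))$.*

*Proof.* Assign the keys in increasing order to the forest of Lemma 2, tree by tree, visiting each node after its left subtree and before its right subtree. At node $v$, store $w_v=\kappa_v+I_v$. Here $I_v$ is a nonnegative integer with $O(\log N+b)$ bits, arranged in fixed fields. It records the tag of $v$, a bit for the presence of each child, and the address of each child. A missing child has address zero.

The network maintains an address, a bit indicating whether the search is still running, and a current answer. Using $O(1)$ comparisons, it first selects the root of the last tree whose smallest key is at most $t$. Then, for $\ell=1,\dots,L$, it does the following.

1. Feed the address to input group $\ell$. Its entries are nonnegative, so five ReLU units hold them without a shift.
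2. Multiply output $\ell$ by the running bit, and split the result into a key $\kappa$ and the integer fields.
3. If the search is running and $t\ge\kappa$, make this key and its tag the current answer and select the right child. Otherwise select the left child.
4. Replace the address and the running bit by the address and presence bit of the selected child.

While the search runs, the addresses follow a path from a root, so Lemma 2 gives the correct values. Once it stops, step 2 produces zero and the answer no longer changes. This is the usual predecessor search in a binary search tree, so the final answer is correct.

The network is acyclic because output $\ell$ is not connected to later input groups. By Section B.1, each of the $O(\log N)$ rounds costs $O(\log N+b)$ weights outside the memory. □

*Proof of the upper bounds in Theorem 1.* Choose an affine function that maps the sample injectively into $(0,1)$. One unit with $d+1$ weights computes it. Write the images as $t_1<\dots<t_n$ and their labels as $y_1,\dots,y_n$, and put $t_0=0$.

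For real labels, an affine change of the output lets us assume $y_i\in[0,1]$. Take $0<\varepsilon<\min_i(t_i-t_{i-1})$ and use an $(n,0)$-dictionary with keys $\kappa_i=t_i-\varepsilon y_i$. Since $t_{i-1}<\kappa_i\le t_i$, it returns $\kappa_i$ on input $t_i$. The network outputs $(t_i-\kappa_i)/\varepsilon=y_i$.

For $C$ classes, use the $\lceil n/2\rceil$ keys $t_1,t_3,t_5,\dots$. The tag of $t_{2i-1}$ encodes $y_{2i-1}$ and, if it exists, $y_{2i}$. This takes $b=2\lceil\log_2C\rceil$ bits. With $O(b)$ more weights, the network outputs the first label if the input equals the returned key, and the second otherwise. In both cases Lemma 3 gives the stated size. □

## C PROOF OF THEOREM 2

We let the weights that read the input store some of the labels.

**Lemma 4.** *Let the affine hull of $S$ have dimension $r$, and let $x_0,\dots,x_r\in S$ be an affine basis with labels $y_i\in[0,1]$. With $r+O(\log n)$ weights, a network can compute on $S$ an injective function $t(x)$, the indicator of $\{x_0,\dots,x_r\}$, and a function that equals $y_i$ at each $x_i$. Its wiring does not depend on the labels.*

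*Proof.* Let $\lambda_0(x),\dots,\lambda_r(x)$ be the barycentric coordinates of $x$, and put $h=\lceil\log_2n\rceil$. The polynomials $q_x(\rho)=\sum_i\lambda_i(x)\rho^i$ are distinct for distinct $x\in S$. Moreover, $q_x$ is a power of $\rho$ only if $x$ is a basis point. By avoiding finitely many roots, we can fix $\rho>1$ such that the numbers $q_x(\rho)$ are distinct and lie in $E=\{\rho^e:0\le e<2^h\}$ only for basis points. Define

$$t(x)=\sum_{i=0}^r\lambda_i(x)\,\rho^i(1+\varepsilon y_i).$$

For small $\varepsilon>0$, this function is injective on $S$. Some $r$ input coordinates parametrize the affine hull, so one unit with $r+1$ weights holds $t(x)$.

Next compute $\mu(t)$ as follows. Start from $t$ and, for $i=h-1,\dots,0$, divide the current value by $\rho^{2^i}$ if it is at least $\rho^{2^i}$. This costs $O(h)$ weights. The result is $t$ divided by the largest element of $E$ not exceeding it, or $t$ itself if $t<1$. In particular, outside $E$ the function $\mu$ is continuous and differs from $1$.

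If $1+\varepsilon<\rho$, then $\mu(t(x_i))=1+\varepsilon y_i$. For any other $x\in S$, the value $\mu(t(x))$ tends to $\mu(q_x(\rho))\ne1$ as $\varepsilon\to0$. Hence, for small $\varepsilon$, the test $\mu\in[1,1+\varepsilon]$ identifies the basis points, and $(\mu-1)/\varepsilon$ returns their labels. □

*Proof of the upper bounds in Theorem 2.* Apply Lemma 4, rescaling the labels of the basis points as needed. Fit the other $n-r-1$ labels as a function of $t(x)$, using Theorem 1 in dimension one. If fewer than two remain, $O(1)$ weights suffice. The indicator selects between the two answers.

For real labels, the size is at most $r+(n-r)+\sqrt{2(n-r)}+O(\log^2n)$, as required. For classes it is at most

$$\frac{n+r}2+\sqrt{n-r}+O(\log n\cdot\log(nC)).$$

The main term is increasing in $r$ on $[0,n-1]$ and falls by only $1/2$ between $n-1$ and $n$. Since $r\le m$, the bound follows. □

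## D PROOF OF THEOREM 3

For layered networks we use a search tree of height three and read many keys at once.

**Lemma 5.** *For all $Q,k\ge1$, there is a constant-depth architecture of size at most $Qk+2\sqrt{Qk}+O(k+\sqrt{Q/k})$ that can map the indices $0,\dots,Q-1$ to any prescribed rows in $\mathbb R^k$.*

*Proof.* An affine change of the outputs lets us assume that all entries lie in $[1,2]$. Put $G=\lceil\sqrt{Q/k}\,\rceil$. The *core* has two layers, each consisting of $G$ groups of $k$ units. Each layer has column signals $A_1,\dots,A_k$, and each group has its own signal $B$. Unit $j$ of a group receives $\alpha A_j-\beta B$, with its own weights $\alpha$ and $\beta$. It sends an edge of weight $1$ to the $j$-th of $k$ summing units belonging to its layer.

Each group stores two rows $w,w'$ by taking $\alpha=w_j$ and $\beta=3w_j-w'_j$. Since $\beta\ge1$, a large signal $B$ switches the group off. To read a group, switch off all other groups in both layers. Setting all $A_j=1$ and $B=0$ then reads $w$. Setting all $A_j=3$ and $B=1$ reads $w'$. This accounts for $4G$ rows.

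Assign each remaining row $w$ its own triple $(i,i',c)$, where $i$ is a first-layer group, $i'$ is a second-layer group and $c$ is a column. There are $G^2k\ge Q$ triples. For each $j$, join unit $c$ of group $i$ to unit $j$ of group $i'$ by an edge of weight $w_j/\alpha$, where $\alpha$ belongs to the source unit. To read this row, give the two groups $B=0$ and switch off the others. Set $A_c=1$ in the first layer and all other column signals to zero. The second layer then returns $w$. These edges do not disturb the first $4G$ rows.

If $Q\ge4G$, the core has

$$6Gk+(Q-4G)k=Qk+2Gk\le Qk+2\sqrt{Qk}+2k$$

weights. Otherwise $G=O(1)$ and it has $O(k)$ weights.

Number the $4G$ group rows first and the triples next, in lexicographic order. Two divisions with remainder, each using $O(G)$ parallel comparisons, recover a triple from its index. Another $O(G+k)$ weights produce indicators of the row type, the groups and the column. Each signal depends on $O(1)$ of these indicators, and $O(k)$ gates select the layer to be read. All of this has constant depth and size $O(G+k)$. □

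*Proof of the upper bounds in Theorem 3.* We first build an $(N,b)$-dictionary for $N\ge2$ and fixed $b$. Put $k=\lceil N^{1/3}\rceil$, number the keys from $0$, and represent each key and its tag by their sum. Store the entries whose indices are multiples of $k^2$ as constants. Store the rest in two copies of Lemma 5:

- Row $a$ of the first holds the entries $ak^2+ck$ for $1\le c<k$.
- Row $a$ of the second holds the entries $ak+c$ for $1\le c<k$.

Complete the last rows with a dummy key that is below $1$ and above every element of $X$. The two memories hold $(k-1)(\lceil N/k^2\rceil+\lceil N/k\rceil)\le N+2k$ entries, of which the first holds at most $k^2$. Their total size is at most $N+2\sqrt N+O(k)$.

Write the index of the predecessor of $t$ as $i_2k^2+i_1k+i_0$ in base $k$. Comparing $t$ with the constant keys gives $i_2$. Comparing it with the keys in row $i_2$ of the first memory gives $i_1$. Row $i_2k+i_1$ of the second memory then gives $i_0$. These digits select the answer among the $O(k)$ entries read. Decoding, comparing and selecting take $O(k)$ weights and constant depth.

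Use this dictionary in the proofs of Theorems 1 and 2. In Lemma 4, replace $2^h$ by $K^3$, where $K=\lceil n^{1/3}\rceil$, and compute $\mu$ in three stages. Stage $i=2,1,0$ divides the current value by the largest $\rho^{aK^i}$ with $1\le a<K$ that does not exceed it, if there is one. This takes $O(K)$ weights and constant depth.

It remains to make the networks layered. Assign the units to a bounded number of layers in topological order. Put the projection unit first, make the two layers of each core consecutive, and place each summing unit directly after its core layer. Every edge leaving an input or a core unit now spans one layer. There are $O(n^{1/3})$ other units. Their values are nonnegative, so each can be copied forward by a chain of ReLU units with one weight per layer. Rerouting the longer edges through these copies adds $O(n^{1/3})$ weights and gives the sizes in Table 1. □
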